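\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\nuc}[1]{\Vert #1\Vert_{\mathrm{nuc}}}
\newcommand{\op}[1]{\Vert #1\Vert_{\mathrm{op}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Convex Robust PCA is as Hard as Semidefinite Programming,\\ Even When Its Solution Has Low Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex formulations of Robust PCA are valued because they can be solved without statistical assumptions, by iterations that are cheap when the solution has low rank. We determine how far this goes in the worst case. First, computing the low-rank component of Principal Component Pursuit to relative error $1/4$ is polynomial-time equivalent to exact semidefinite feasibility, a problem not known to be in NP. This holds for $\{0,\pm1\}$ matrices that have an incoherent optimal solution of rank two and a small constant fraction of corrupted entries. Second, if this solution is promised to be unique, so that the convex program achieves exact recovery, the task is still PosSLP-hard. Third, minimizing the least-squares Robust PCA objective to high accuracy is equivalent to general semidefinite programming under nearly-linear time reductions. Up to logarithmic factors, instances of order $n$ with solutions of rank $r$ already encode all linear programs of size $nr$.
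\end{abstract}

\section{Introduction}

Our subject is the worst-case complexity of two convex programs that split a matrix $M\in\R^{n\times n}$ into a low-rank part and a sparse part. The first is the constrained least-squares problem
\begin{equation}\label{eq:ls}
\min\Big\{f(X,Y):=\tfrac12\norm{X+Y-M}_F^2:\ \nuc{X}\le\tau,\ \norm{Y}_1\le s\Big\},
\end{equation}
whose optimal value we denote by $f^*$. The second is \emph{Principal Component Pursuit} \cite{CLMW,CSPW},
\begin{equation}\label{eq:pcp}
\min\big\{\nuc{X}+\lambda\norm{Y}_1:\ X+Y=M\big\},
\end{equation}
for which the standard weight is $\lambda=1/\sqrt n$.
\medskip

Garber, Kaplan and Sabach \cite{GKS}, building on \cite{AHHL}, solve Problem \eqref{eq:ls} at the rate $O(\min\{\tau,s\}^2/t)$ with no assumption on $M$. Each iteration needs one SVD of rank $\rank(X^*)$, where $(X^*,Y^*)$ is any optimal pair. They obtain faster rates by changing the model: $O(1/t^2)$ with an $\ell_{1+\delta}$ ball, and a linear rate with an elastic net penalty. Non-convex methods such as \cite{NNSAJ} converge linearly, and their iterates approach the low-rank matrix itself, but they need incoherence and sufficiently sparse corruptions.

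One would like convexity and the low rank of $X^*$ to replace those assumptions. This raises two questions. Can $X^*$ itself be computed efficiently? Can the objective of the unmodified problem be reduced at a fast linear rate by cheap iterations? There is reason for hope, since \eqref{eq:ls} and \eqref{eq:pcp} are very special semidefinite programs: they contain no sensing operator, and their constraint matrices do not depend on the input.
\medskip

Earlier work does not answer these questions. Faster rates with low-rank SVDs are known under complementarity conditions \cite{Garber25}. The lower bounds of \cite{Garber26} for weak proximal oracles use feasible sets hidden behind an oracle. The NP-hardness result of \cite{GV} concerns a rank-constrained problem, and the planted clique barrier of \cite{Chen} concerns finding a planted matrix rather than the optimum of a convex program.

The closest results deal with other problems. Etessami and Yannakakis \cite{EY} showed that getting near an exact Nash equilibrium is PosSLP-hard, and we borrow their distinction between nearly satisfying the conditions for a solution and being near one. Tarasov and Vyalyi \cite{TV} reduced PosSLP to general semidefinite feasibility. Bhardwaj, Chen and Narayanan \cite{BCN} encode semidefinite feasibility in a uniqueness question for the Max-Cut relaxation. Ding, Kyng and Zhang \cite{DKZ} proved that two-commodity flow is equivalent to linear programming under nearly-linear time reductions, and their theorem is the model for our third result.
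\medskip

We show that both questions are equivalent to the corresponding questions about general semidefinite programming. In informal terms:
\begin{enumerate}
\item Finding any matrix within relative error $1/4$ of an optimal $X^*$ is equivalent to \emph{exact} semidefinite feasibility. For Problem \eqref{eq:pcp} this holds with $\lambda=1/\sqrt n$ and an incoherent solution of rank two. For Problem \eqref{eq:ls} rank three suffices.
\item On such instances the task remains PosSLP-hard when the optimal solution is unique. So, unless PosSLP is in P, exact recovery by the convex program does not imply efficient recovery.
\item A semidefinite program of size $N$ with a matrix variable of order at most $r\le\sqrt N$ reduces to approximately minimizing \eqref{eq:ls} with $n=\tO(N/r)$ and $\rank(X^*)=\tO(r)$. For $r=\sqrt N$ this gives an equivalence under nearly-linear time reductions.
\end{enumerate}
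Table \ref{tab} places these statements next to the known algorithms.

\begin{table}[h]\centering\footnotesize\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}\hline
goal & promise & complexity & source\\\hline
$f-f^*\le\varepsilon$ & none & $O(\min\{\tau,s\}^2/\varepsilon)$ low-rank SVDs & \cite{GKS}\\\hline
$f-f^*\le\varepsilon$, high accuracy & none & same exponent as general SDP & Theorem \ref{thm:fine}\\\hline
approximate $X^*$ & rank $O(1)$, $\alpha\mu\le c$ & $\tO(n^2)$ time & \cite{NNSAJ}\\\hline
approximate $X^*$ & rank $2$, $\alpha\mu=8$ & equivalent to exact SDP feasibility & Theorem \ref{thm:sdf}\\\hline
approximate $X^*$ & the same, $X^*$ unique & PosSLP-hard & Theorem \ref{thm:slp}\\\hline
\end{tabular}
\caption{The first two rows refer to \eqref{eq:ls} and the others to \eqref{eq:pcp}. Here $\alpha$ is the corruption fraction, $\mu$ is the incoherence (Definition \ref{def:reg}), and $c$ is a small absolute constant.}\label{tab}
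\end{table}

\section{Preliminaries}

\subsection{Norms and the doubling map}
The duals of the nuclear norm and the entrywise $\ell_1$ norm are $\op{\cdot}$ and the entrywise maximum $\norm{\cdot}_\infty$. We write $J_k$ for the all-ones matrix. For $k$ a power of two, $H_k$ is the Sylvester--Hadamard sign matrix, so $\op{H_k}=\sqrt k$ and $H_{qk}=H_q\otimes H_k$. The notation $\tO$ hides factors polynomial in the logarithms of the size and of $1/\varepsilon$, and in the bit length of the entries of $M,\tau,s$. We use two elementary facts.
\begin{itemize}
\item[(F1)] If $\op W=1$ and $\ip{W,X}=\nuc X$, then every singular pair $(u,v)$ of $X$ with nonzero singular value satisfies $Wv=u$.
\item[(F2)] If the norms of the blocks of a block matrix are bounded by the entries of a symmetric matrix, then its norm is at most the largest row sum of that matrix.
\end{itemize}
For square matrices $A,B$ of equal order, define
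\[
\Gamma(A,B):=\frac12\begin{pmatrix}A+B&A-B\\A-B&A+B\end{pmatrix}.
\]
This matrix acts as $A$ on vectors $(\xi,\xi)$ and as $B$ on vectors $(\xi,-\xi)$, so it is orthogonally similar to $\diag(A,B)$. For a matrix $R$ with blocks $R_{11},R_{12},R_{21},R_{22}$, put $R^\pm:=\frac12(R_{11}+R_{22})\pm\frac12(R_{12}+R_{21})$. Then
\begin{equation}\label{eq:dbl}
\ip{\Gamma(A,B),R}=\ip{A,R^+}+\ip{B,R^-},\quad \op{R^+}\le\op R,\quad |R^+_{ij}|+|R^-_{ij}|\le2\norm R_\infty .
\end{equation}

\subsection{Computational problems}
\begin{definition}[regular pair]\label{def:reg}
A pair $(X,Y)$ is $(r,\mu,\alpha)$-regular if $\rank(X)\le r$, every coordinate vector has squared projection at most $\mu/n$ on the row space and on the column space of $X$, and every row and column of $Y$ has at most $\alpha n$ nonzero entries.
\end{definition}

\begin{definition}[recovery]
Recovery for \eqref{eq:ls} or \eqref{eq:pcp} is the task of finding a matrix $\widehat X$ with $\norm{\widehat X-X^*}_F\le\frac14\norm{X^*}_F$ for some optimal pair $(X^*,Y^*)$. The matrix $\widehat X$ need not be feasible or of low rank.
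\end{definition}

\emph{Semidefinite feasibility} (SDF) asks whether integer equations $\ip{A_i,T}=b_i$ have a real solution $T\succeq0$. \emph{PosSLP} \cite{ABKM} asks whether a straight-line program over $+,-,\times$, started from the constant $1$, computes a positive integer. Neither problem is known to be in NP. We use two published results.
\begin{itemize}
\item[(S1)] From an SDF instance one can construct in polynomial time a second one that is feasible if and only if the first is not \cite{Ramana}.
\item[(S2)] A feasible SDF instance of bit size $N$ has a solution whose entries are at most $2^{2^{\mathrm{poly}(N)}}$ in absolute value \cite{PK}.
\end{itemize}

\begin{definition}[bounded semidefinite system]
Such a system consists of integer equations $\mathcal A(T,y)=b$ in a $d\times d$ matrix $T\succeq0$ and a vector $y\in\R^p_+$. Its size $N$ is $d^2+p$ plus the total bit length of the nonzero coefficients. It is solvable if it has a solution with entries in $[-1,1]$. An $\varepsilon$-solution is a pair $T\succeq0$, $y\ge0$ for which $\norm{\mathcal A(T,y)-b}_\infty$ is at most $\varepsilon$ times the largest absolute coefficient of $(\mathcal A,b)$. To solve the system to accuracy $\varepsilon$ is to return an $\varepsilon$-solution or to report correctly that it is not solvable.
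\end{definition}
This is the usual approximate form of semidefinite programming, and $d=0$ gives linear programming. A bound $R$ on the solution is reduced to $1$ by rescaling the unknowns and adding a variable $t$ with $Rt=1$. An objective is handled by bisection.

\section{Construction and Results}

Our first two theorems pass through an intermediate problem. A \emph{product system} has variables $x_0=1,x_1,\dots,x_p$. Its constraints are homogeneous linear equations with coefficients in $\{0,\pm1,\pm2\}$ and product equations $x_ix_j=x_{i'}x_{j'}$. A \emph{vector solution} is a family $v_0,\dots,v_p$ in a Euclidean space, with $\norm{v_0}=1$, that satisfies the same equations with products read as inner products. We call $\bar x_i:=\ip{v_i,v_0}$ the \emph{mean} of $x_i$. The system \emph{has sign} $\sigma\in\{\pm1\}$ if it has a scalar solution in $[-1,1]^{p+1}$ and every vector solution satisfies $\sigma\bar x_p\ge4/5$.

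Throughout, $\alpha\in\{\frac18,\frac1{16},\frac1{32},\dots\}$ is fixed. We turn a product system into a Robust PCA instance in three steps. The dual certificate is written down first, and the data matrix is derived from it.

\paragraph{Step 1: a family of vectors.} The family is described by linear relations and prescribed inner products. It has $q_0$ \emph{basic} members $v_i,u_i,w^+_{ij},w^-_{ij}$, where $0\le i,j\le p$. The relations are the linear equations of the system, imposed on the $v_i$, together with $2w^\pm_{ij}=v_i\pm u_j$. We prescribe
\begin{equation}\label{eq:presc}
\ip{v_0,v_0}=1,\qquad \ip{v_i,u_j}=0,\qquad \ip{w^+_{ii},w^-_{jj}}=0,\qquad \ip{w^+_{ii'},w^-_{jj'}}=0,
\end{equation}
the middle two for all $i,j$, and the last for every product equation $x_ix_j=x_{i'}x_{j'}$.

Next add $h$ copies of each of $v_0,u_0,v_p$, and $h-q_0$ copies of a slack vector $z$, for a total of $q=4h$ members. Relations tie each copy to the previous one, and the first copies of $v_0,u_0,v_p$ to the originals. For Problem \eqref{eq:pcp}, a further relation sets the first copy of $z$ to zero. For Problem \eqref{eq:ls}, we instead prescribe that it be orthogonal to all basic members.

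Let $\Lambda=\sum cc^\top$, where $c\in\mathbb Z^q$ runs over the coefficient vectors of the relations. The rows of $\Lambda$ have $\ell_1$ norm at most some $\ell$ that is polynomial in the size of the system and independent of $h$. Take $h$ to be the least power of two with $h\ge(\ell+q_0+2)^2$, and set
\[
k=q/(2\alpha)\ge4q,\qquad n=4k^2,\qquad \lambda=1/(2k)=1/\sqrt n .
\]

\paragraph{Step 2: the certificate.} Let $(a_{ij})=kI-\Lambda$. We define $kq\times kq$ matrices $A,B$ by their $k\times k$ blocks.
\begin{itemize}
\item If the inner product of members $i,j$ is prescribed, then $A_{ij}=(a_{ij}/k)J_k$ and $B_{ij}=0$.
\item Otherwise $A_{ij}$ is a circulant in which each row has $|a_{ij}|$ entries equal to $\mathrm{sign}(a_{ij})$ and zeros elsewhere. The block $B_{ij}$ agrees with $H_{kq}$ where $A_{ij}$ is zero, and vanishes elsewhere.
\end{itemize}
Let $W$ be $\Gamma(A,B)/k$, padded with zeros to order $n$. Each pair $(i,j)$ corresponds to four blocks of $W$.

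\paragraph{Step 3: the data.} On the blocks of a prescribed pair, $M$ is constant and equal to the prescribed value. On the other blocks $M=W/\lambda$, and on the padding $M=0$. For Problem \eqref{eq:ls} set $\tau=2k(3h+q_0)$ and $s=(\ip{W,M}-\tau)/\lambda$.

\subsection{Outline of the main results}

\begin{theorem}\label{thm:sdf}
SDF reduces in polynomial time to recovery for Problem \eqref{eq:pcp} on instances with $\lambda=1/\sqrt n$ and $M\in\{0,\pm1\}^{n\times n}$ that have a $(2,8/\alpha,\alpha)$-regular optimal pair. The same holds for Problem \eqref{eq:ls}, with $f^*=0$ and a $(3,8/\alpha,\alpha)$-regular optimal pair.

Conversely, given an oracle for SDF and any rational instance of either problem, a pair within distance $\varepsilon$ of an optimal pair can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.
\end{theorem}

\begin{theorem}\label{thm:slp}
For both problems, PosSLP reduces in polynomial time to recovery on instances that have the properties in Theorem \ref{thm:sdf} and whose optimal pair is unique.
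\end{theorem}

\begin{theorem}\label{thm:fine}
There is an absolute constant $c$ with the following property. Given a bounded semidefinite system of size $N$, an integer $r$ with $\max\{d,2\}\le r\le\sqrt N$, and $\varepsilon\in(0,1)$, one can construct in time $\tO(n^2)$ an instance of Problem \eqref{eq:ls} of order $n=O((N/r)\log r)$ such that:
\begin{itemize}
\item[(i)] if the system is solvable, then every optimal $X^*$ has rank $O(r\log r)$;
\item[(ii)] from any feasible pair with $f(X,Y)-f^*\le(\varepsilon/N)^c$, the system can be solved to accuracy $\varepsilon$ in time $\tO(n^2)$.
\end{itemize}
Conversely, minimizing \eqref{eq:ls} to accuracy $\varepsilon$ reduces to $\tO(1)$ bounded semidefinite systems of size $\tO(n^2)$.
\end{theorem}

\begin{remark}
All reductions are deterministic. Theorem \ref{thm:fine} concerns inverse-polynomial accuracy, and does not exclude better sublinear rates such as $O(1/t^2)$. We leave open the case of rank one, and whether the unique case of Theorem \ref{thm:slp} is as hard as SDF.
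\end{remark}

\subsection{The results in the context of Robust PCA algorithms}

\subsubsection{The assumptions of non-convex methods}
Suppose $M$ has an $(r,\mu,\alpha)$-regular decomposition with $r=O(1)$ and $\alpha\mu$ below a small absolute constant. Then the method of \cite{NNSAJ} finds it to high accuracy in time $\tO(n^2)$. Our instances have $\alpha\mu=8$. Thus, unless PosSLP is in P, that hypothesis cannot be relaxed by more than a constant factor in any polynomial-time algorithm, even where the convex program is known to recover the decomposition exactly. The same obstacle applies to every surrogate that is solved in polynomial time, including the $\ell_{1+\delta}$ and elastic net models: its output cannot always be close to $X^*$.

\subsubsection{Linear rates with low-rank SVDs}
Take $r=\lfloor\sqrt N\rfloor$ in Theorem \ref{thm:fine}. For every $a\ge1$, Problem \eqref{eq:ls} can then be minimized in time $\tO(n^{2a})$ if and only if bounded semidefinite systems can be solved in time $\tO(N^a)$. A dimension-free linear rate for \eqref{eq:ls}, even with a full SVD per iteration, would solve all linear and semidefinite programs in time $\tO(N^{3/2})$.

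A promise of low rank does not remove the barrier. Suppose a method needs $\tO(r_*^{1-\kappa})$ iterations of cost $\tO(n^2r_*)$ when the solution has rank at most $r_*$, for some $\kappa>0$. It would find $\varepsilon$-solutions of solvable linear programs in time $\tO(N^2/r^\kappa)$, which is subquadratic when $r$ is any positive power of $N$. For comparison, the best bound we know even for polynomially conditioned sparse linear equations is $\tO(N^2)$ \cite{Kelner}.

\subsubsection{An unconditional obstruction}
The analysis in \cite{GKS} exploits strong convexity in the sum $X+Y$. Almost none of it need pass to $X$.
\begin{corollary}\label{cor}
For every $K\ge1$ there is an instance of \eqref{eq:ls} as in Theorem \ref{thm:slp}, of order $n=\mathrm{poly}(K)$, with a feasible pair satisfying $f(X,Y)\le n^2\,2^{-2^K}$ and $\norm{X-X^*}_F\ge\frac12\norm{X^*}_F$.
\end{corollary}
Projected gradient and alternating minimization decrease $f$ by at least a constant times the squared step length. By Cauchy--Schwarz, $t$ steps from this pair cover a distance $O(\sqrt{t\,f(X,Y)})$. Recovery from this starting point therefore takes a number of iterations that is doubly exponential in $K$.

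\section{Analysis of the Reductions}

Theorems \ref{thm:sdf} and \ref{thm:slp} rest on the following property of the construction.

\begin{proposition}\label{prop}
Suppose the product system has sign $\sigma$. Then the constructed instance has the properties listed in Theorem \ref{thm:sdf}, and $\sigma$ can be computed in polynomial time from any answer to recovery. If all vector solutions have the same Gram matrix, then the optimal pair is unique.
\end{proposition}

\begin{proof}
\emph{The entries of $W$.} At each position of an unprescribed block, one of $A,B$ is $\pm1$ and the other is zero. So the entries of $W$ there have absolute value $\lambda$, and $M\in\{0,\pm1\}^{n\times n}$. For a prescribed pair we have $|a_{ij}|<k$. Off the diagonal this holds because $\ell<k$. On the diagonal it holds because $v_0$ occurs in a relation, so that $1\le\Lambda_{ii}<k$. Hence the entries of $W$ are smaller than $\lambda$ in absolute value on prescribed blocks and on the padding.

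\emph{The singular values of $W$.} Every row and column of $A_{ij}$ sums to $a_{ij}$. So $A$ and $A^\top$ both act as $kI-\Lambda$ on the block-constant vectors $\xi\otimes\mathbf 1_k$, and both preserve the orthogonal complement of these vectors. On vectors orthogonal to $\mathbf 1_k$, the block $A_{ij}$ has norm at most $|\Lambda_{ij}|$. For an unprescribed diagonal block this follows by writing it as $J_k$ minus a circulant with $\Lambda_{ii}$ ones per row. By (F2), $A$ has norm at most $\ell<k$ on the complement.

The $(i,j)$ block of $B-H_{kq}$ has norm at most $|\Lambda_{ij}|$, plus $\sqrt k$ if it is diagonal or prescribed. Each block row has at most $q_0+2$ blocks of the latter kinds. Since $k\ge4q=16h$,
\[
\op B\le\sqrt{kq}+(q_0+2)\sqrt k+\ell\le k/2+k/4<k .
\]
The eigenvalues of $I-\Lambda/k$ lie in $(0,1]$. It follows that $W$ and $W^\top$ are the identity on
\[
\mathcal V=\{(\xi\otimes\mathbf 1_k,\ \xi\otimes\mathbf 1_k,\ 0):\ \Lambda\xi=0\},
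\]
and that $W$ has norm less than one on $\mathcal V^\perp$.

\emph{The optimal set.} Whenever $X+Y=M$,
\begin{equation}\label{eq:weak}
\nuc X+\lambda\norm Y_1\ge\ip{W,X}+\ip{W,Y}=\ip{W,M}.
\end{equation}
By (F1), $\ip{W,X}=\nuc X$ if and only if $X$ is positive semidefinite with range in $\mathcal V$. This means that $X$ is $X_G:=J_2\otimes G\otimes J_k$, padded with zeros, for some $G\succeq0$ with $\Lambda G=0$. Such a $G$ is the Gram matrix of a family satisfying the relations.

For $Y=M-X_G$, the equality $\ip{W,Y}=\lambda\norm Y_1$ holds if and only if $Y$ vanishes on prescribed blocks and $Y_{ab}M_{ab}\ge0$ on the others. The first requirement says that $G$ has the prescribed entries. The second forces $G_{ii}\le1$, because unprescribed diagonal blocks of $M$ contain the entry $+1$. Conversely, if all $G_{ii}\le1$, then all $|G_{ij}|\le1$ and the second requirement holds. Let $\mathcal G$ be the set of Gram matrices of families that obey Step 1 and have all norms at most one. We have shown that \eqref{eq:weak} is an equality exactly when $X=X_G$ with $G\in\mathcal G$.

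In such a family $4\ip{w^+_{ii'},w^-_{jj'}}=\ip{v_i,v_j}-\ip{u_{i'},u_{j'}}$. So \eqref{eq:presc} says that $(v_i)$ is a vector solution and that $(u_i)$ is an orthogonal copy of it. The scalar solution $x$ gives an element of $\mathcal G$ through $v_i=x_ie_1$, $u_i=x_ie_2$ and $z=\zeta e_3$.

For Problem \eqref{eq:pcp} take $\zeta=0$. The optimal matrices are then exactly the $X_G$ with $G\in\mathcal G$. For Problem \eqref{eq:ls} choose $\zeta\ge0$ so that $\Tr G=3h+q_0$. Since $x_p^2\ge16/25$, this requires $(h-q_0)\zeta^2$ to equal a number in $[0,\frac9{25}h+q_0]$, and $h\ge8q_0$ gives $\zeta\le1$. Now $\nuc{X_G}=2k\Tr G=\tau$ and $\norm{M-X_G}_1=s$, so $f^*=0$. Because $\tau+\lambda s=\ip{W,M}$, every optimal pair makes \eqref{eq:weak} an equality and has $\nuc X=\tau$. The optimal matrices are therefore the $X_G$ with $G\in\mathcal G$ and $\Tr G=3h+q_0$. In both problems $G$ is determined by the Gram matrix of $(v_i)$, which proves the claim on uniqueness.

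\emph{Regularity.} The solution built from $x$ has rank two for \eqref{eq:pcp} and at most three for \eqref{eq:ls}. The members other than the slack copies lie in the plane of $e_1,e_2$, have norm at most one, and include $h$ copies of each of $e_1$ and $e_2$. Their leverage scores are thus at most $1/h$. The slack copies have leverage at most $1/(h-q_0)\le2/h$. Passing from $G$ to $X_G$ divides leverage scores by $2k$, which gives the bound $1/(kh)=8/(\alpha n)$. The matrix $M-X_G$ is supported on $2kq=\alpha n$ rows and columns.

\emph{Reading the sign.} Every optimal $X_G$ satisfies $\norm{X_G}_F\le2k\Tr G\le8kh$. It equals $\bar x_p$ at the $2(2kh)^2$ positions that pair a copy of $v_0$ with a copy of $v_p$. If the sum of $\widehat X$ over these positions does not have sign $\sigma$, then
\[
\norm{\widehat X-X_G}_F\ge\tfrac45\sqrt2\cdot2kh>2kh\ge\tfrac14\norm{X_G}_F .\qedhere
\]
\end{proof}

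\subsection{Recovery and semidefinite feasibility}
The next proof writes a semidefinite matrix of any rank as a partial trace of a rank-one matrix, which is the purification of quantum information theory. It also uses the classical device of producing doubly exponential scales by repeated squaring (see \cite{Ramana}).

\begin{proof}[Proof of Theorem \ref{thm:sdf}]
Call the given instance number $1$, and its alternative from (S1) number $2$. Exactly one of them is feasible. For each $j\in\{1,2\}$ introduce separate variables $Z_{ac},\pi_{abc},T_{ab}$ and $y_{j,0},\dots,y_{j,K}$, where $K\ge1$. Using the data of instance $j$, impose
\[
Z_{ac}Z_{bc}=\pi_{abc}\,x_0,\qquad T_{ab}=\sum_c\pi_{abc},\qquad y_{j,l}^2=y_{j,l+1}\,x_0,\qquad \ip{A_i,T}=b_i\,y_{j,K}.
\]
Auxiliary variables for successive doublings bring all coefficients into $\{0,\pm1,\pm2\}$. Join the two parts by
\[
2y_{1,0}+2y_{2,0}=x_0,\qquad x_p=2y_{1,0}-2y_{2,0}.
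\]

In a vector solution, the matrix of means $\bar T$ is a sum of Gram matrices, so $\bar T\succeq0$. Cauchy--Schwarz gives $\bar y_{j,l+1}\ge\bar y_{j,l}^2$. If $\bar y_{j,0}\ne0$, then $\bar y_{j,K}>0$ and $\bar T/\bar y_{j,K}$ solves instance $j$. Hence $\bar y_{j,0}=0$ for the infeasible instance. Thus $\bar x_p=1$ if instance $1$ is feasible, and $\bar x_p=-1$ otherwise.

For a scalar solution, set all variables of the infeasible instance to zero. For the feasible one, take a solution $T^\circ$ from (S2) and put $y_{j,l}=2^{-2^l}$ and $Z=(y_{j,K}T^\circ)^{1/2}$. For a polynomially large $K$, all variables lie in $[-1,1]$. The system therefore has a sign that decides the instance, and Proposition \ref{prop} applies.

For the converse, strong duality shows that a feasible pair is optimal if and only if some $W$ satisfies
\begin{align*}
&f(X,Y)+\tfrac12\norm W_F^2+\tau\op W+s\norm W_\infty\le\ip{M,W} &&\text{for \eqref{eq:ls}},\\
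&\nuc X+\lambda\norm Y_1\le\ip{M,W},\quad\op W\le1,\quad\norm W_\infty\le\lambda &&\text{for \eqref{eq:pcp}}.
\end{align*}
These conditions have semidefinite representations of polynomial size. One oracle call thus decides whether a rational box meets the optimal set. Start from a box containing that set, and halve each side repeatedly, always keeping a half that meets it.
\end{proof}

\subsection{Recovery of a unique solution}
To obtain uniqueness we must control every vector, and not only its mean. Call a variable \emph{rigid with value $t$} if its vector equals $tv_0$ in every vector solution.

\begin{lemma}\label{lem:rigid}
Let $x,a,b$ be rigid variables with $b\ne0$, and put $t=a/b$. Add variables $y_0,y_1,y_2$ and the equations
\[
y_0+y_2=x,\qquad y_1b=y_0a,\qquad y_2b=y_1a,\qquad y_0y_2=y_1^2 .
\]
Then the values $y_i=xt^i/(1+t^2)$ satisfy these equations, have absolute value at most $|x|$, and the $y_i$ are rigid with these values.
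\end{lemma}
\begin{proof}
The first two claims are immediate. Since $x,a,b$ are rigid, the first three equations hold for the means $\bar y_i$, and they force the stated values. Let $g_i$ be the component of the vector of $y_i$ orthogonal to $v_0$. The first equation gives $g_2=-g_0$. The last one then reads $\bar y_0\bar y_2-\norm{g_0}^2=\bar y_1^2+\norm{g_1}^2$. As $\bar y_0\bar y_2=\bar y_1^2$, all the $g_i$ vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slp}]
We first normalize the output of the program by the scaled Newton iteration for the sign function; a gap amplification for PosSLP also appears in \cite{EY}. If the program computes $m$, let $t=2m-1$. Then $1\le|t|\le R_K$, where $R_j=2^{2^j}$ and $K$ is linear in the length of the program. For $j=K-1,\dots,0$, replace $t$ by $\frac12(t/R_j+R_j/t)$. This preserves the sign, and takes $|t|\in[1,R_j^2]$ to $|t|\in[1,R_j]$. The $R_j$ are computed by squaring. We obtain a program over $+,-,\times,\div$ that never divides by zero, whose output satisfies $1\le|t|\le2$ and is positive if and only if $m>0$.

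Represent each intermediate number by a pair $(a,b)$ of rigid variables with values in $[-1,1]$, such that $b\neq0$ and the number is $a/b$. The constant $1$ is $(x_0,x_0)$. Given $t'=a'/b'$ and $t=a/b$, apply Lemma \ref{lem:rigid} with $x=a'$ and again with $x=b'$. With $\kappa=1/(1+t^2)$, this yields rigid variables $\kappa a',\kappa a't,\kappa b',\kappa b't$. The numbers $t't$, $t'/t$ and $t'\pm t$ are represented by
\[
(\kappa a't,\ \kappa b'),\qquad(\kappa a',\ \kappa b't),\qquad\big(\tfrac12(\kappa a'\pm\kappa b't),\ \tfrac12\kappa b'\big),
\]
where the last pair is defined by two linear equations. Finally apply the lemma to the output $t$ with $x=x_0$, and set $x_p=2y_1=2t/(1+t^2)$. Then $4/5\le|x_p|\le1$, and $x_p$ has the sign of $t$.

The values form a scalar solution in $[-1,1]^{p+1}$. Every variable is rigid, so all vector solutions have the same Gram matrix. Proposition \ref{prop} completes the proof.
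\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Encode as above the program that computes $t'=2^{-2^K}$, multiplies it by $t=1$, and multiplies the result by $2^{2^K}$. The solution has $x_p=1$. In the multiplication by $1$, negate the value $y_1=a'/2$ and recompute all later variables. The new assignment has $x_p=-1$. It satisfies all equations except two product equations, which fail by $|a'|\le2^{-2^K}$.

Build $G$ from this assignment as in Proposition \ref{prop}, with $\Tr G=3h+q_0$. Let $X=X_G$, and let $Y$ be $M-X$ on unprescribed blocks and zero elsewhere. No relation contains two of the vectors $w^\pm_{ij}$, so $W$ vanishes on the violated blocks. Hence $\lambda\norm Y_1=\ip{W,M-X}=\lambda s$, and the pair is feasible. Every entry of $X+Y-M$ is at most $2^{-2^K}$ in absolute value. Finally $\norm{X-X^*}_F\ge2\sqrt2\cdot2kh\ge\frac12\norm{X^*}_F$.
\end{proof}

\subsection{Minimizing the objective}
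For Theorem \ref{thm:fine} we encode the unknowns in the optimal residual $M-X^*-Y^*$. Unlike $X^*$, the residual is controlled by the objective gap. The next lemma, proved in the appendix, rewrites an arbitrary system as conditions on a matrix and on a few combinations of its rows and columns.

\begin{lemma}\label{lem:wire}
Consider a bounded semidefinite system of size $N$, and let $r\ge4$ be a power of four with $d<r=O(\sqrt N)$. There are $m_0=O((N/r)\log r)$, matrices $P_1^\top,Q_1\in\{0,\pm1\}^{m_0\times O(r\log r)}$ with $O(\log r)$ nonzero entries per row, and a list of conditions on an unknown $K\in\R^{m_0\times m_0}$, all computable in time $\tO(m_0^2)$. Each condition says that an entry of $K$ is nonnegative, or that an entry of $K$, $KQ_1$ or $P_1K$ is zero. With $Z$ the leading $r\times r$ submatrix of $K$, they have the following properties.
\begin{itemize}
\item[(a)] If the system is solvable, then some $K$ with entries $O(N)$ meets the conditions, has $Z_{11}=\op Z=1$, and has all columns of $Z$ of $\ell_1$ norm at most $2$.
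\item[(b)] If $K$ meets the conditions to within $\delta$, with $|Z_{11}-1|\le\delta$ and $\op Z\le1+\delta$, then an $N^{O(1)}\delta$-solution can be computed from $K$ and $\delta$ in time $\tO(N)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:fine}]
Increase $r$ by a constant factor so that Lemma \ref{lem:wire} applies. Pad with zeros so that $K$ has order $m$, and $P_1^\top,Q_1$ have $\rho-2r$ columns. Here $\rho=O(r\log r)$ and $m=O((N/r)\log r)$ are powers of four, and $m$ is at least $4^5\rho$, at least $\sqrt N$, and at least a large absolute constant. Put $\gamma=m^{-4}$ and $\omega=1+2\gamma^4$.

\emph{Step 1: attaching the spectral constraint.} For $j\in\{r,\rho\}$ define the $m\times j$ isometries
\[
E_j=\sqrt{j/m}\;I_j\otimes\mathbf 1_{m/j},\qquad U_j=j^{-1/2}E_jH_j .
\]
If $Z$ has columns of $\ell_1$ norm at most $2$, then $\norm{U_jZE_j^\top}_\infty\le2\sqrt j/m$. Let $F$ consist of the first $r$ columns of $I_m$, and define the $\rho\times2m$ matrices
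\[
P=\begin{pmatrix}\gamma^2U_r^\top&\gamma F^\top\\ \gamma^2U_r^\top&-\gamma F^\top\\0&\gamma P_1\end{pmatrix},\qquad
Q^\top=\begin{pmatrix}\gamma^2E_r^\top&-\gamma F^\top\\ \gamma^2E_r^\top&\gamma F^\top\\0&\gamma Q_1^\top\end{pmatrix}.
\]
Both have norm $O(m^{-3})$. The second block rows are there to make $P^\top P$ and $QQ^\top$ block diagonal.

Consider an unknown $D$ of order $2m$ with diagonal blocks $D_0,D_1$. We require that its off-diagonal blocks vanish, that $D_1$ meet the conditions of Lemma \ref{lem:wire}, and that the leading $r\times r$ block of $PDQ$ vanish. For block diagonal $D$ the last requirement is
\begin{equation}\label{eq:link}
F^\top D_1F=\gamma^2\,U_r^\top D_0E_r .
\end{equation}
All these requirements can be written as sign or zero conditions on entries of
\[
[D]:=\begin{pmatrix}D&DQ\\PD&PDQ\end{pmatrix},
\]
none of them in the block $D_0$. Let $\Xi=\diag(I_{2m},E_\rho)$. For $\Omega$ of order $3m$, each entry of $\Xi^\top\Omega\,\Xi$ is a positive multiple of the sum of a group of entries of $\Omega$. Impose each condition on every entry of the corresponding group. This gives a list $\mathcal S$ of triples $(i,j,\sigma)$, each standing for $\sigma\Omega_{ij}\ge0$. A zero condition appears with both signs.

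Define
\[
\Phi=\Xi\begin{pmatrix}I\\P\end{pmatrix},\quad
\Psi=\Xi\begin{pmatrix}I\\Q^\top\end{pmatrix},\quad
\widehat U=\omega^{-1/2}\Phi\begin{pmatrix}U_r\\0\end{pmatrix},\quad
\widehat V=\omega^{-1/2}\Psi\begin{pmatrix}E_r\\0\end{pmatrix}.
\]
The columns of $\binom{U_r}{0}$ are eigenvectors of $\Phi^\top\Phi=I+P^\top P$ with eigenvalue $\omega$, and the same holds for $\binom{E_r}{0}$ and $\Psi^\top\Psi$. So $\widehat U,\widehat V$ are isometries, and
\begin{equation}\label{eq:read}
\Xi^\top\Omega\,\Xi=[D]\quad\Longrightarrow\quad\widehat U^\top\Omega\widehat V=\omega\,U_r^\top D_0E_r .
\end{equation}

\emph{Step 2: the instance.} Let $\hat u,\hat v$ be the first columns of $\widehat U,\widehat V$, and put
\[
A=\begin{pmatrix}Q\\-E_\rho\end{pmatrix},\qquad B=\begin{pmatrix}P^\top\\-E_\rho\end{pmatrix},\qquad G=\diag\big(I_{2m},\ \rho^{-1/2}H_\rho\otimes I_{m/\rho}\big).
\]
Then $\Psi^\top A=\Phi^\top B=0$, and $G$ is orthogonal. Let $H$ be the leading submatrix of $H_{8m}$ of order $6m$. With $n=12m$, define
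\[
L=\begin{pmatrix}\hat u\hat v^\top&BB^\top G^\top\\GAA^\top&0\end{pmatrix},\qquad
M_0=\Gamma(L,0)+\frac1{2|\mathcal S|}\sum_{(i,j,\sigma)\in\mathcal S}\Gamma\big(\sigma e_ie_j^\top,\ H_{ij}e_ie_j^\top\big).
\]
The instance is
\[
M=(1+\eta)M_0,\qquad\tau=1+\norm A_F^2+\norm B_F^2,\qquad s=1,
\]
where $\eta=(\varepsilon/N)^{c_1}$ for a large absolute constant $c_1$. We may assume that $\varepsilon$ is a power of two, so all entries are rationals of $O(\log(N/\varepsilon))$ bits. The sparsity of $P_1,Q_1$ and the fast Hadamard transform give the construction time $\tO(n^2)$.

The support function of the set of feasible sums $X+Y$ is $h(R)=\tau\op R+\norm R_\infty$. Put $\Delta(R)=h(R)-\ip{M_0,R}$.

\emph{Step 3: a small value of $\Delta$ yields a solution.} Let $\op R=1$. Split $R^+$ into blocks $\Omega,\Omega'$ (top) and $\Omega'',\Omega'''$ (bottom) of order $3m$. By \eqref{eq:dbl}, $\Delta(R)$ is the sum of the following terms, each of which is nonnegative:
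\begin{gather*}
1-\hat u^\top\Omega\hat v,\qquad \norm a^2-\ip{Ga,\Omega''a},\qquad \norm b^2-\ip{Gb,\Omega'^\top b},\\
|\mathcal S|^{-1}\big(\norm R_\infty-\tfrac12(\sigma R^+_{ij}+H_{ij}R^-_{ij})\big).
\end{gather*}
Here $a$ and $b$ run over the columns of $A$ and $B$, and $(i,j,\sigma)$ over $\mathcal S$. In particular $\Delta\ge0$ everywhere.

Suppose $\Delta(R)\le\delta\le1$. Since $\op{R^+}\le1$,
\[
\norm{\Omega a}^2\le\norm a^2-\norm{\Omega''a}^2\le2\big(\norm a^2-\ip{Ga,\Omega''a}\big).
\]
Hence $\norm{\Omega A}_F^2\le2\delta$, and likewise $\norm{B^\top\Omega}_F^2\le2\delta$. Let $D$ be the leading block of $\Omega$ of order $2m$. The first bound says that the second block column of $\Xi^\top\Omega\,\Xi$ is nearly its first block column times $Q$. The second says that its second block row is nearly $P$ times its first. Therefore $\norm{\Xi^\top\Omega\,\Xi-[D]}_F=O(\sqrt\delta)$.

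By \eqref{eq:dbl}, the term of $(i,j,\sigma)$ is at least $(|\Omega_{ij}|-\sigma\Omega_{ij})/(2|\mathcal S|)$, so $\sigma\Omega_{ij}\ge-|\mathcal S|\delta$. Thus $D$ meets all the requirements of Step 1 to within $N^{O(1)}\sqrt\delta$. Put $K=\omega\gamma^{-2}D_1$. By \eqref{eq:link} and \eqref{eq:read}, the leading $r\times r$ block of $K$ is within $N^{O(1)}\sqrt\delta$ of $\widehat U^\top\Omega\widehat V$. The latter matrix has norm at most one and first entry at least $1-\delta$. So $K$ satisfies the hypothesis of Lemma \ref{lem:wire}(b) with error $N^{O(1)}\sqrt\delta$.

\emph{Step 4: a solution yields a certificate.} Suppose the system is solvable. We construct $C$ with
\begin{equation}\label{eq:cert}
\ip{M_0,C}\ge\max\{h(C),\tau\},\qquad\norm C_F^2\le576\rho .
\end{equation}
Take $K,Z$ from Lemma \ref{lem:wire}(a), and set $D=\omega^{-1}\diag(U_rZE_r^\top,\gamma^2K)$ and $\Omega=\Phi D\Psi^\top=\Xi[D]\Xi^\top$. Then $\Omega$ meets every condition in $\mathcal S$. It is the sum of $\widehat UZ\widehat V^\top$ and a matrix of norm $O(m^{-5})$ whose columns are orthogonal to $\widehat U$ and whose rows are orthogonal to $\widehat V$. Hence $\op\Omega=\hat u^\top\Omega\hat v=1$. Let $\Pi_A,\Pi_B$ be the orthogonal projectors on the ranges of $A,B$, and put
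\[
W=\begin{pmatrix}\Omega&\Pi_BG^\top\\G\Pi_A&0\end{pmatrix}.
\]
Since $\Omega\Pi_A=0$ and $\Pi_B\Omega=0$, we have $\op W\le1$. Also $\ip{L,W}=\tau$.

Both projectors are within $O(m^{-3})$ of $\diag(0,E_\rho E_\rho^\top)$. So, up to an entrywise error of $m^{-2}$, the matrix $W$ has only three nonzero $m\times m$ blocks. They are $U_rZE_r^\top$, $U_\rho E_\rho^\top$ and $E_\rho U_\rho^\top$, and none contains a position from $\mathcal S$. In particular $\norm W_\infty\le\beta:=4\sqrt\rho/m$. Let $V$ vanish on these three blocks, and let $V_{ij}=H_{ij}(\beta-|W_{ij}|)$ elsewhere. Then
\[
\op V\le\beta\big(\sqrt{8m}+3\sqrt m\big)+6/m\le24\sqrt{\rho/m}+6/m\le1 .
\]
For $C=\Gamma(W,V)$ we get $\op C\le1$, $\norm C_\infty\le\beta/2$ and $\norm C_F^2\le(6m\beta)^2=576\rho$. Every triple in $\mathcal S$ has $\sigma W_{ij}+H_{ij}V_{ij}=\beta$. Thus $\ip{M_0,C}=\tau+\beta/2$, which proves \eqref{eq:cert}.

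\emph{Step 5: the optimal residual.} The residual $R=M-X^*-Y^*$ is the same for all optimal pairs. Optimality gives $\ip{R,X^*}=\tau\op R$ and $\ip{R,M-R}=h(R)$. Consequently
\begin{equation}\label{eq:res}
\Delta(R)+\norm R_F^2=\eta\ip{M_0,R}\le\eta\,h(R)\le2\eta\tau\op R .
\end{equation}
If the system is solvable, then \eqref{eq:cert} also gives
\begin{equation}\label{eq:low}
\norm R_F\norm C_F\ge\ip{R,C}\ge(1+\eta)\ip{M_0,C}-h(C)\ge\eta\tau .
\end{equation}
In that case $R\neq0$, and \eqref{eq:res} and \eqref{eq:low} together imply $\norm R_F\le2\norm C_F\op R$. The top singular value of $R$ therefore has multiplicity at most $4\norm C_F^2=O(\rho)$. By (F1) this bounds the rank of every optimal $X^*$, which proves (i).

For (ii), let $R'=M-X-Y$. Strong convexity in the sum gives $\norm{R'-R}_F^2\le2(f(X,Y)-f^*)$, and we choose $c$ so that $\norm{R'-R}_F\le\eta^2$. By \eqref{eq:low}, a solvable system has $\norm R_F\ge\eta/m$. So if $\norm{R'}_F<\eta/(2m)$, we report correctly that the system is not solvable.

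Otherwise $\op R\ge\eta/N^{O(1)}$. By \eqref{eq:res}, Step 3 applies to $R/\op R$ with $\delta=2\eta\tau$. It gives a matrix $K$ whose first entry is within $N^{O(1)}\sqrt\eta$ of one. Take the block of $(R')^+$ in the position of $D_1$ and divide it by its first entry. The result is within $N^{O(1)}\sqrt\eta$ of $K$. For large $c_1$, Lemma \ref{lem:wire}(b) turns it into an $\varepsilon$-solution.

\emph{The converse.} A feasible pair with $2f\le\varphi$ exists if and only if the following system is feasible, where $Y=Y'-Y''$ with $Y',Y''\ge0$, and $R=M-X-Y$:
\begin{gather*}
\begin{pmatrix}T_1&X\\X^\top&T_2\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}I&R\\R^\top&T_3\end{pmatrix}\succeq0,\\
\Tr(T_1+T_2)\le2\tau,\qquad\Tr T_3\le\varphi,\qquad\textstyle\sum_{i,j}(Y'_{ij}+Y''_{ij})\le s .
\end{gather*}
After adding slack variables and rescaling, this is a bounded semidefinite system with $d=4n$ and size $\tO(n^2)$. Bisect on $\varphi$, and shrink the last pair found by a factor close to one to restore feasibility.
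\end{proof}

\section{Appendix}
The proof below routes variables through a Bene\v s network \cite{Benes}. The use of routing networks to give a computation a regular layout is familiar from probabilistically checkable proofs \cite{PS}.

\begin{proof}[Proof of Lemma \ref{lem:wire}]
\emph{Addition gates.} We may assume that the coefficient matrices of $T$ are symmetric. Introduce an $r\times r$ matrix $Z$, a $d\times d$ matrix $T'$, a vector $y'\ge0$ and a scalar $t$, subject to the homogeneous equations
\[
Z_{i+1,j+1}+T'_{ij}=\delta_{ij}Z_{11}\quad(i,j\le d),\qquad rt=Z_{11},\qquad\mathcal A(T',y')=tb .
\]
A solution $(T,y)$ with entries in $[-1,1]$ gives $T'=T/r$, $y'=y/r$, $t=1/r$ and $Z=\diag(1,I_d-T/r,0)$. This $Z$ has the properties in (a).

We replace the equations by $O(N)$ gates of the form $x+x'=x''$. Such gates can also express halving and the constant zero. Write an equation with nonnegative coefficients on both sides, all less than $2^l$. Evaluate each side, divided by $2^l$, by Horner's rule. That is, for each bit from the lowest upward, add to an accumulator the variables whose coefficient has that bit, and then halve it. Equate the two results. If the variables lie in $[-1,1]$, all intermediate values are $O(N)$. If every gate holds to within $\delta$, the equation holds to within $O(2^lN\delta)$.

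\emph{An array.} Store the variables in an array $z$ indexed by $(i,j,u)\in[r]\times[r]\times[q]$, where $q=O(N/r^2)$. The slice $u=1$ holds $Z$. Each gate occupies its own three cells $(i,3e-2,u)$, $(i,3e-1,u)$, $(i,3e,u)$ with $u>1$, and every variable receives at least one cell. Let $\pi$ be a permutation of the cells that cycles through the cells of each variable. What remains is to impose the gates, the signs of $y'$, and $z=z\circ\pi$.

Regard $(i,j)$ as $2\log_2r$ bits. Then $\pi=\pi_1\circ\dots\circ\pi_g$ with $g=4\log_2r+1$, where each factor changes only one specified bit or only $u$. To see this, form the $2$-regular bipartite multigraph that joins each cell to its image, with the first bit erased at both ends. A proper two-colouring of its edges writes $\pi$ as a permutation preserving the first bit, composed on both sides with permutations changing only that bit. Recursion gives the factorization in nearly-linear time. Put $z_0=z$ and $z_l=z_{l-1}\circ\pi_l$. We need $z_g=z_0$.

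\emph{Registers.} A register is a matrix $S$ with rows $(i,u)$ and columns $(j,v)$ in $[r]\times[q]$, where the indices with $u=1$ and $v=1$ come first. Its row view and column view are the arrays
\[
(i,j,u)\mapsto\sum_vS_{(i,u),(j,v)},\qquad(i,j,v)\mapsto\sum_uS_{(i,u),(j,v)} .
\]
A \emph{plain} register is supported on $u=v$, so its two views coincide. If $\pi_l$ changes only $u$, a \emph{crossing} register is supported on the positions with $(i,j,u)=\pi_l(i,j,v)$. Its column view is its row view composed with $\pi_l$. We place registers in distinct blocks of $K$, and require all entries of $K$ outside their supports to vanish.

Suppose two registers share a block row. The statement that one row view at $(i,j,u)$ equals the other at $(i,j',u)$ says that one entry of $Kc$ is zero. Here $c$ is a difference of two indicator vectors, and it does not depend on $(i,u)$. Equating two row views, or relating them by a factor that changes one bit of $j$, therefore takes at most $2r$ such vectors. These become columns of $Q_1$. In the same way, at most $2r$ rows of $P_1$ equate the column views of two registers in one block column, or relate them by a factor that changes one bit of $i$.

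Put a plain register for $z_0$ in block $(1,1)$. The gates need at most $r/3$ further columns of $Q_1$, and the signs of $y'$ are conditions on entries of this register. If $\pi_l$ changes a bit of $j$, put a plain register for $z_l$ in the block row of $z_{l-1}$ and a new block column. If it changes a bit of $i$, use the same block column and a new block row. If it changes $u$, first place a crossing register in the same block row and a new block column, and equate row views. Then place $z_l$ in that block column and a new block row, and equate column views. Finally, if $z_g$ lies in block $(a,b)$, equate it to $z_0$ through plain copies in blocks $(a',b)$, $(a',b')$ and $(1,b')$, where $a',b'$ are new. This uses $O(\log r)$ registers and gives the stated dimensions and sparsity.

Filling the registers from an exact solution proves (a). For (b), errors accumulate over $q$ entries per view, $O(\log r)$ registers, cycles of length $O(N)$, and $O(N)$ gates. So the variables read from block $(1,1)$ satisfy the homogeneous equations to within $N^{O(1)}\delta$, relative to their coefficients. Set $T=\frac r2(T'+T'^\top)$ and $y=ry'$. The bounds on $Z_{11}$ and $\op Z$ give $T\succeq-N^{O(1)}\delta I$. Adding this multiple of the identity to $T$, and replacing the negative entries of $y$ by zero, yields an $N^{O(1)}\delta$-solution.
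\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABKM} E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen and P.~B.~Miltersen. On the complexity of numerical analysis. \emph{SIAM J. Comput.} 38, 2009.
\bibitem{AHHL} Z.~Allen-Zhu, E.~Hazan, W.~Hu and Y.~Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. \emph{NIPS}, 2017.
\bibitem{Benes} V.~E.~Bene\v s. \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.
\bibitem{BCN} A.~Bhardwaj, C.~Chen and V.~Narayanan. Optimal cuts and optimal faces of exact Max-Cut semidefinite relaxations. arXiv:2609.36827, 2026.
\bibitem{CLMW} E.~J.~Cand\`es, X.~Li, Y.~Ma and J.~Wright. Robust principal component analysis? \emph{J. ACM} 58, 2011.
\bibitem{CSPW} V.~Chandrasekaran, S.~Sanghavi, P.~A.~Parrilo and A.~S.~Willsky. Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.} 21, 2011.
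\bibitem{Chen} Y.~Chen. Incoherence-optimal matrix completion. arXiv:1310.0154, 2013.
\bibitem{DKZ} M.~Ding, R.~Kyng and P.~Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587, 2022.
\bibitem{EY} K.~Etessami and M.~Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM J. Comput.} 39, 2010.
\bibitem{Garber25} D.~Garber. Accelerated Frank-Wolfe algorithms: complementarity conditions and sparsity. arXiv:2511.02821, 2025.
\bibitem{Garber26} D.~Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.
\bibitem{GKS} D.~Garber, A.~Kaplan and S.~Sabach. Improved complexities of conditional gradient-type methods with applications to robust matrix recovery problems. arXiv:1802.05581, 2018.
\bibitem{GV} N.~Gillis and S.~A.~Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. arXiv:1509.09236, 2015.
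\bibitem{Kelner} J.~A.~Kelner. Solving linear systems in $\tO(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101, 2026.
\bibitem{NNSAJ} P.~Netrapalli, U.~N.~Niranjan, S.~Sanghavi, A.~Anandkumar and P.~Jain. Non-convex robust PCA. \emph{NIPS}, 2014.
\bibitem{PS} A.~Polishchuk and D.~A.~Spielman. Nearly-linear size holographic proofs. \emph{STOC}, 1994.
\bibitem{PK} L.~Porkolab and L.~Khachiyan. On the complexity of semidefinite programs. \emph{J. Global Optim.} 10, 1997.
\bibitem{Ramana} M.~V.~Ramana. An exact duality theory for semidefinite programming and its complexity implications. \emph{Math. Program.} 77, 1997.
\bibitem{TV} S.~P.~Tarasov and M.~N.~Vyalyi. Semidefinite programming and arithmetic circuit evaluation. \emph{Discrete Appl. Math.} 156, 2008.
\end{thebibliography}

\end{document}
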